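# A Common Sparse Dictionary for Independent Components with Application to Sparse-Group ICA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse-group independent component analysis assumes that an unknown number of sparse linear combinations of a $p$-dimensional vector are independent, and leaves the other directions unrestricted. We show that such factors are far from unique, but that independence itself forces a form of sparsity. For every vector with bounded kurtosis in all directions and every fixed $\epsilon>0$, there is one dictionary of $O(p)$ linear forms with the following property. In every system of independent normal inverse Gaussian factors with bounded tail parameters, all but $\epsilon p$ factors are combinations of $O(1)$ dictionary elements, up to mean squared error $\epsilon$. For other factor laws the error has an additional term, which for infinitely divisible laws tends to the variance of the Gaussian part and cannot be removed. We also construct such a dictionary from polynomially many observations in polynomial time, without knowing the number of factors. This guarantee requires moment bounds, excess kurtosis bounded away from zero, and linear regression of the data on each factor. Examples show that the sparsity level and an exceptional set are necessary, and that approximating the largest number of independent factors is NP-hard.

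**Keywords:** Statistically independent factor, Identifiability, Sparse loading matrix, Denoising

## 1 Introduction

Factor methods summarise a large panel by linear combinations of its variables. Independent component analysis (ICA) asks that these combinations be independent, so that each can be modelled separately. The theory is well developed when a $p$-dimensional vector has a full set of $p$ independent components. By the Darmois–Skitovich theorem, non-Gaussian components are then unique up to order and scale (Comon; 1994). Under moment conditions they can be computed in polynomial time (Frieze et al.; 1996; Goyal et al.; 2014; Auddy and Yuan; 2025).

A full set of independent components is a strong requirement. In a study of yield curves, Chen et al. (2018) proposed sparse-group ICA (SG-ICA), whose model asks only that $\mathbf Z=B\mathbf X$ have $q<p$ independent coordinates, with $q$ unknown and $B$ sparse. The factors are normal inverse Gaussian (NIG), and $\mathbf X$ is reconstructed from them by linear regression. The model does not restrict the other $p-q$ directions, which we call the remainder. The theory in that paper concerns a local maximiser in fixed dimension and assumes identifiability. It leaves open what the law of $\mathbf X$ says about $B$, whether this can be computed, and why $B$ should be sparse.

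Other extensions of ICA do restrict the remainder. Non-Gaussian component analysis takes it to be Gaussian and independent of the factors (Blanchard et al.; 2006). Independent subspace methods drop Gaussianity but keep independence (Cardoso; 1998; Vempala and Xiao; 2011). Overcomplete ICA writes all of $\mathbf X$ as a mixture of independent sources (Eriksson and Koivunen; 2004; Wang and Seigal; 2024). Mesters and Zwiernik (2024) and Ribot et al. (2025) weaken independence, but impose conditions on all $p$ components. Robust algorithms tolerate a small fraction of corrupted observations (Kothari and Steurer; 2017). In the SG-ICA model, by contrast, most directions of every observation may be arbitrary nonlinear functions of the factors. We know of no earlier structure theorem or polynomial-time guarantee in this setting.

In this study we find what replaces uniqueness when the factors occupy a fixed, arbitrarily small fraction of the dimension. A vector may then have superexponentially many systems of independent factors. Nevertheless, under a kurtosis bound, there is a single matrix $D$ with $O(p)$ rows such that every system of NIG factors with bounded tail parameters satisfies

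$$B\approx B_{SG}D,$$

where $B_{SG}$ has a bounded number of nonzero entries in each row. Sparse loadings are thus a consequence of independence, once the observed variables are replaced by the variables $D\mathbf X$. Some change of variables is necessary, because independence is preserved by every invertible linear transformation of the data. Under moment, non-Gaussianity and linear regression conditions, we also estimate $D$ in polynomial time. As in list-decodable learning (Charikar et al.; 2017), one short output accounts for all solutions.

The main idea is to add strong Gaussian noise to $\mathbf X$ and try to remove it. The noisy vector carries little information, so it says almost nothing about most members of any independent system. The non-Gaussianity of those members must then appear in the derivatives of the denoiser. These derivatives satisfy dimension-free bounds, even when the cumulant tensors of $\mathbf X$ do not.

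Several tools are borrowed. Conditioning on a small amount of information has been used to control covariances by Raghavendra and Tan (2012), Eldan (2020) and El Alaoui and Montanari (2022). The vectors $E\{\mathbf Xh(Z_j)\}$ used below appear in Hyvärinen (1999) and Blanchard et al. (2006). Spectral truncation and random contraction are standard in robust tensor decomposition (Ma et al.; 2016; Schramm and Steurer; 2017). Covering by Gaussian shifts comes from the dual Sudakov inequality (Pajor and Tomczak-Jaegermann; 1986). Its use for polynomial maps by Latała (2006) suggested adding noise.

Section 2 describes the model, the estimator and the main theorems. Section 3 examines their limits. Section 4 applies them to the SG-ICA model, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Sparse dictionaries for ICA

### 2.1 Classical independent component analysis

Let $\mathbf X\in\mathbb R^p$ have a finite nonsingular covariance matrix. Our statements are invariant under invertible affine transformations, so we state them in coordinates where

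$$E\mathbf X=0,\qquad E\mathbf X\mathbf X^\top=I_p .$$

Write $X_u=u^\top\mathbf X$. The Euclidean distance $|u-v|$ is then the $L^2$ distance between $X_u$ and $X_v$. We use $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

Classical ICA assumes that $B\mathbf X$ has independent non-Gaussian coordinates for an orthogonal matrix $B$. Comon's theorem says that there are $p$ vectors such that each row of every solution is, up to sign, one of them.

### 2.2 Independent systems with an unrestricted remainder

An *independent system* is a $q\times p$ matrix $B$, for any $q$, such that

$$\mathbf Z=B\mathbf X \tag{1}$$

has independent coordinates $Z_j=b_j^\top\mathbf X$ of unit variance. Its rows $b_j^\top$ are orthonormal.

A *dictionary* $\mathcal D$ is a finite set of unit vectors, called atoms. Define

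$$\operatorname{err}_s(b)=\min\{|b-a|^2:\ a\text{ is a linear combination of at most }s\text{ atoms}\}.$$

This is the residual variance in the best regression of $X_b$ on $s$ dictionary variables.

We use two measures of the shape of a standardised variable $Z$. For $\Omega\ge1$, let

$$g_\Omega(Z)=\min_{1\le\omega\le\Omega}\ -\frac{2}{\omega^2}\log\left|Ee^{i\omega Z}\right|. \tag{2}$$

If $Z$ is infinitely divisible, $g_\Omega(Z)$ decreases to the variance of its Gaussian part as $\Omega\to\infty$. For NIG laws the limit is zero.

For an integer $d\ge2$ and $M\ge1$, call a polynomial $h$ of degree at most $d$ *admissible* for $Z$ if

$$Eh(Z)=Eh'(Z)=0,\qquad \|h(Z)\|_2\le1,\qquad \|h^{(k)}(Z)\|_4\le M\quad(0\le k\le d).$$

For $Z\in L^{4d}$, put

$$\gamma_{d,M}(Z)=\max\{EZh(Z):\ h\text{ admissible}\}\in[0,1]. \tag{3}$$

By Stein's identity this vanishes for Gaussian $Z$. Taking $h(z)=\pm(z^3-3z-EZ^3)/(6\|Z\|_{12}^3)$ gives

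$$\gamma_{3,1}(Z)\ge\frac{|EZ^4-3|}{6\|Z\|_{12}^3}. \tag{4}$$

### 2.3 Estimation of the dictionary

The inputs are $n$ observations, the constants $d$ and $M$, an accuracy $\epsilon\in(0,1)$ and a failure probability $\alpha\in(0,1)$. The number of factors is not an input. Set

$$t=36M^2\epsilon^{-5/2},\qquad \Lambda=\sqrt{2d}\,Mt^d,\qquad \tau=\frac{\epsilon}{40\Lambda},\qquad L=\tau^{-3},$$

$$\kappa=\frac{\tau}{\sqrt{8L\log(2p)}},\qquad \pi_0=\tfrac12(2p)^{-4L/\tau^2}.$$

Let $P_V$ denote the orthogonal projection on a subspace $V$. Starting from an empty dictionary, the algorithm proceeds as follows.

1. **Denoise.** Centre and whiten the sample. Let $\mathbf X^*$ follow its empirical law, and let $\mathbf Y^*=\mathbf X^*+tG$ with $G$ independent and standard normal. Compute the polynomial map $m:\mathbb R^p\to\mathbb R^p$ of degree at most $d$ that minimises $E|\mathbf X^*-m(\mathbf Y^*)|^2$.

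2. **Truncate.** Let $J=td^{-1/2}\nabla m(\mathbf Y^*)$, where $(\nabla m)_{ab}=\partial_bm_a$. Diagonalise its second moment as
$$\widehat Q=E(J\otimes J)=\sum_lA_l\otimes A_l,$$
where the $p\times p$ matrices $A_l$ are orthogonal in the Frobenius inner product. Let $\Pi$ project on the eigenspaces of $\sum_lA_l^\top A_l$ with eigenvalue at most $L$. Put $A_l'=A_l\Pi$ if $\|A_l\|_F^2\le L$, and $A_l'=0$ otherwise.

3. **Collect atoms.** Draw $W=\kappa\sum_l\eta_lA_l'$ with independent standard normal $\eta_l$. Replace each singular value $x$ of $W$ by $(x-3\tau)_+$ to obtain $W^\circ$. Discard the draw if $\|W^\circ\|_F^2>L$. Otherwise set $V=\{0\}$ and do the following while $\|(I-P_V)W^\circ\|>7\tau$.
   - Take a leading left singular vector $v$ of $(I-P_V)W^\circ$.
   - If $\max_{|u|=1}\sum_l(v^\top A_l'u)^2\le\tau^2$, abandon the draw.
   - If no atom $a$ has $|a^\top v|>\tau^5/2$, add $v$ to the dictionary.
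   - Enlarge $V$ by one atom $a$ with $|a^\top v|>\tau^5/2$.

4. **Repeat** step 3 a total of $\lceil\pi_0^{-1}\log\{2/(\pi_0\alpha)\}\rceil$ times, keeping all atoms.

Each atom is returned as a linear form in the original variables. Its scale does not affect $\operatorname{err}_s$. The expectations over $G$ have closed forms, so steps 1 and 2 use only sample moments of order at most $2d$.

### 2.4 Theoretical properties

We use three conditions.

**C1.** $EX_u^4\le H$ for every unit vector $u$.

**C2.** The observations are IID copies of $\mathbf X$, and $E|\mathbf X|^{4d}\le R^{4d}$ for some $R\ge2$.

**C3.** The regression of the data on the factor $Z_j$ is linear: $E(\mathbf X\mid Z_j)=b_jZ_j$.

Condition C3 holds when the remainder has conditional mean zero given the factors. It allows the conditional variance and all other features of the remainder to depend on them.

Theorem 1 describes all independent systems of a given vector.

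**Theorem 1.** *For every $\epsilon\in(0,1)$ and $\Omega,H\ge1$ there is an integer $C=C(\epsilon,\Omega,H)$ with the following property. If $\mathbf X\in\mathbb R^p$ satisfies C1, there is a dictionary with at most $Cp$ atoms such that every independent system satisfies*

$$\operatorname{err}_C(b_j)\le g_\Omega(Z_j)+\epsilon$$

*for all but at most $\epsilon p$ indices $j$.*

The dictionary is chosen before the system, and $C$ does not depend on $p$. Non-Gaussianity alone would not suffice. For a spherical NIG vector every direction has the same NIG law, while most directions are far from the sparse combinations of any $O(p)$ atoms.

Theorem 2 gives the statistical and computational guarantee.

**Theorem 2.** *For every $d\ge2$ there is a constant $c=c(d)$ with the following property. Assume C2, let $C=\lceil(2M/\epsilon)^c\rceil$, and suppose that*

$$n\ge(RM/\epsilon)^c/\alpha .$$

*The algorithm returns at most $Cp$ atoms in at most $n(2p)^C$ operations. With probability at least $1-\alpha$, the following holds simultaneously for all independent systems. For all but at most $\epsilon p$ indices $j$, with $\gamma_j=\gamma_{d,M}(Z_j)$,*

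*(i) $\operatorname{err}_C(b_j)\le1-\gamma_j^2+2\epsilon$;*

*(ii) $\operatorname{err}_C(b_j)\le\epsilon^2/\gamma_j^2$ if $\gamma_j>0$ and $Z_j$ satisfies C3.*

Operations are counted in real arithmetic, with exact eigendecompositions and Gaussian draws. Theorem 2 does not need C1, and the moment bound $R$ affects only the sample size. If $R$ is polynomial in $p$ and the other parameters are fixed, the sample size and running time are polynomial. The sparsity level is polynomial in $1/\epsilon$, so covering 99% of $q$ factors requires sparsity polynomial in $p/q$.

## 3 Limits of the results

Four designs show which features of the theorems are necessary. Below, $S_1,\dots,S_q$ are IID standardised NIG variables and $\mathbf S=(S_1,\dots,S_q)^\top$. The letter $G$ denotes standard normal variables or vectors. We write $IG(x)$ for the inverse Gaussian law with mean and variance $x$, so that $IG(x)*IG(y)=IG(x+y)$. All ingredients are independent.

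**Design I (regime switching).** Let $\Theta$ be uniform on $\{1,\dots,\ell\}$, and let $\mathbf X$ have the $p=\ell q$ coordinates $X_{ai}=\sqrt\ell\,\mathbf 1\{\Theta=a\}S_i$. Any permutations $\pi_1,\dots,\pi_\ell$ of $\{1,\dots,q\}$ give the independent system

$$Z_j=S_{\pi_\Theta(j)},\qquad b_j=\ell^{-1/2}\sum_ae_{a,\pi_a(j)}.$$

**Design II (Gaussian part).** Let $\mathbf X=(\mathbf S,G)\in\mathbb R^{2q}$ and $g\in(0,1)$. Every orthogonal matrix $O$ gives the system $\mathbf Z=\sqrt{1-g}\,\mathbf S+\sqrt g\,OG$.

**Design III (independent blocks).** Let $\mathbf X$ consist of $q$ blocks $\sqrt{U_j}\,G_j$, with $U_j\sim IG(1)$ and $G_j\in\mathbb R^\ell$. Any choice of one unit vector in each block gives a system of NIG factors satisfying C3.

**Design IV (shared volatility).** Take a graph on $p$ vertices. Attach an $IG(1/p)$ variable to each edge and an $IG(1-\deg(i)/p)$ variable to each vertex $i$. Let $U_i$ be the sum of the variables at $i$ and at its edges, and put $X_i=\sqrt{U_i}\,G_i$. All coordinates have the same NIG law.

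Designs III and IV satisfy C1 with $H=6$. In Design I, $H$ is of order $\ell$.

**Theorem 3.** *Consider any dictionary with $N\ge1$ atoms and any $s\ge1$.*

*(i) The systems in Design I have the largest possible size and satisfy C3. If each has $\operatorname{err}_s(b_j)\le3/4$ for at least half of its rows, then*
$$s\log(9N)\ge\frac{p}{64q}\log(2^{-14}q)-\log2 .$$

*(ii) Some system in Design II has $q^{-1}\sum_j\operatorname{err}_s(b_j)\ge g-9\sqrt{s\log(5N)/q}$.*

*(iii) Some system in Design III has $q^{-1}\sum_j\operatorname{err}_s(b_j)\ge1-3\sqrt{s\log(5N)/\ell}$.*

*(iv) In Design IV, the largest size of an independent system is the independence number of the graph. It is attained by NIG factors satisfying C3.*

By (i), when $q\ge\sqrt p$, a dictionary of polynomial size needs sparsity at least of order $p/q$. Polynomial dependence on $p/q$ in Theorem 2 is therefore unavoidable.

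In Design II, $g_\Omega(Z_j)\to g$. Part (ii) shows that the term $g_\Omega$ in Theorem 1 is asymptotically exact there, and that Theorem 2(ii) fails without C3. Part (iii), with $\ell$ a large multiple of $\log p$, shows that at least of order $p/\log p$ exceptions must be allowed.

For any fixed $c>0$, approximating the independence number within a factor $p^{1-c}$ is NP-hard (Zuckerman; 2007). Design IV can be simulated in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure can therefore estimate the largest number of independent factors within that factor, with probability $2/3$, for all these laws. This is why our algorithm returns a dictionary and does not select a largest system.

## 4 Application to the SG-ICA model

Let $Z_j$ be standardised NIG with parameters $(\phi_j,\beta_j,\delta_j,\mu_j)$, in the notation of Chen et al. (2018). An upper bound on the tail parameter $\phi_j$ keeps the law away from its Gaussian limit. Let $D$ be the matrix whose rows are the atoms.

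**Corollary.** *Fix $\epsilon\in(0,1)$. In each of the following cases there are a constant $C$, independent of $p$, and one matrix $D$ with at most $Cp$ rows such that every system of the stated kind satisfies*

$$E\left|\mathbf Z-B_{SG}D\mathbf X\right|^2\le\epsilon p \tag{5}$$

*for some matrix $B_{SG}$ with at most $C$ nonzero entries in each row.*

*(a) $\mathbf X$ satisfies C1, and the factors are NIG with $\phi_j\le\bar\phi$. Here $C=C(\epsilon,H,\bar\phi)$.*

*(b) C2 holds with $d=3$, and the factors satisfy C3 and $|EZ_j^4-3|\ge6\gamma_0\|Z_j\|_{12}^3$, where $\gamma_0\in(0,1]$. Here $C$ is polynomial in $1/(\epsilon\gamma_0)$. The algorithm finds $D$ with probability at least $1-\alpha$, within the bounds of Theorem 2 for $M=1$ and accuracy $\epsilon\gamma_0/2$.*

*Proof.* For (a), drop the index $j$ and write $\{\phi^2-(\beta+i\omega)^2\}^{1/2}=x+iy$ with $x,\omega>0$. The NIG characteristic function gives $-\log|Ee^{i\omega Z}|\le\delta x$. Since $x^2-y^2=\phi^2-\beta^2+\omega^2$ and $xy=-\beta\omega$, we have $x\ge\omega$, then $|y|\le|\beta|$, and then $x\le\phi+\omega$. Unit variance means $\delta=(\phi^2-\beta^2)^{3/2}/\phi^2\le\phi$. Hence $g_\Omega(Z)\le4\bar\phi/\Omega$ for $\Omega\ge\max(1,\bar\phi)$.

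Apply Theorem 1 with accuracy $\epsilon/3$ and $\Omega=\max(1,12\bar\phi/\epsilon)$, and set the exceptional rows of $B_{SG}$ to zero. Part (b) follows in the same way from (4) and Theorem 2(ii). ∎

The regression that Chen et al. (2018) use to turn factor forecasts into yield forecasts equals the conditional mean exactly when $E(\mathbf X\mid\mathbf Z)$ is linear. That property implies C3.

## 5 Conclusion

When only a fraction of the directions of a vector are independent, the factors need not be unique and their largest number is hard to approximate. Under a kurtosis bound, however, all systems of NIG factors with bounded tail parameters are approximately sparse in one dictionary of linear size, apart from $\epsilon p$ factors each. Under moment, non-Gaussianity and linear regression conditions, the Jacobian of a cubic denoiser yields such a dictionary in polynomial time.

The constants are large, and we make no claim about small panels such as a yield curve with fifteen maturities. Two questions remain open. The first is whether arbitrary accuracy for NIG factors can be reached in polynomial time without C3. The second is whether sparsity of order $p/q$ suffices.

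## A Appendix

A subscript on $E$, $\operatorname{Var}$ or $\operatorname{Cov}$ denotes conditioning, and $\mathcal I$ denotes mutual information. We use the Gaussian channel bound

$$\mathcal I(\mathbf X;\mathbf X+tG)\le\tfrac p2\log(1+t^{-2})\le p/(2t^2). \tag{6}$$

The monic Hermite polynomials are written $\mathrm{He}_k$. For a vector $G$, $\mathrm{He}_k(G)$ is the symmetric tensor with $\mathrm{He}_k(G)(e,\dots,e)=\mathrm{He}_k(e^\top G)$ for unit vectors $e$.

### A.1 Two lemmas

**Lemma 1.** *For any independent system and any random element $Y$, we have $\sum_j\mathcal I(Z_j;Y)\le\mathcal I(\mathbf X;Y)$. Moreover, for every complex function $h$,*

$$\|E_Yh(Z_j)-Eh(Z_j)\|_2\le3\,\|h(Z_j)\|_4\,\mathcal I(Z_j;Y)^{1/4}.$$

*Proof.* The chain rule and independence give

$$\mathcal I(\mathbf X;Y)\ge\mathcal I(\mathbf Z;Y)=\sum_j\mathcal I(Z_j;Y,Z_1,\dots,Z_{j-1})\ge\sum_j\mathcal I(Z_j;Y).$$

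Let $P$ and $P_Y$ be the law and the conditional law of $Z_j$, and put $\chi=\int(\sqrt{dP_Y}-\sqrt{dP})^2$. This is at most $2$, and at most the Kullback–Leibler divergence of $P_Y$ from $P$. Hence $E\chi^2\le2\mathcal I(Z_j;Y)$. By Cauchy–Schwarz,

$$|E_Yh-Eh|^2\le2\chi\,(E_Y|h|^2+E|h|^2).$$

The right side has expectation at most $4\|\chi\|_2\|h\|_4^2$, which proves the claim. ∎

The weighting in the next proof is familiar from quantum state discrimination (Barnum and Knill; 2002).

**Lemma 2.** *Let $\mathcal H$ be a Euclidean space and $T$ a random tensor in $\mathcal H\otimes\mathbb R^p\otimes\mathbb R^p$. Suppose that $E\|T(\cdot,u,\cdot)\|_F^2\le1$ and $E\|T(\cdot,\cdot,u)\|_F^2\le1$ for all unit $u$. Let $x_1,\dots,x_N\in\mathcal H$ and $u_1,\dots,u_N\in\mathbb R^p$ be unit vectors, with $|\langle x_i,x_l\rangle|\le\sigma$ for $i\ne l$. Then*

$$\frac1N\sum_iE|T(x_i,u_i,u_i)|\le(\sigma+p/N)^{1/2}.$$

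*Proof.* Let $\varrho=N^{-1}\sum_iu_iu_i^\top$, with eigenpairs $(\lambda_a,e_a)$. Put $\tilde u_i=\varrho^{-1/4}u_i$, taking inverses on the range of $\varrho$. For suitable random signs $s_i$,

$$\frac1N\sum_i|T(x_i,u_i,u_i)|=\Big\langle T(\cdot,\varrho^{1/4}\cdot,\varrho^{1/4}\cdot),\ \frac1N\sum_is_i\,x_i\otimes\tilde u_i\otimes\tilde u_i\Big\rangle .$$

The first tensor has squared norm $\sum_{a,b}\sqrt{\lambda_a\lambda_b}\,|T(\cdot,e_a,e_b)|^2$. Since $\sqrt{\lambda_a\lambda_b}\le(\lambda_a+\lambda_b)/2$, its expectation is at most $\operatorname{tr}\varrho=1$.

Whatever the signs, the second tensor has squared norm at most

$$\frac{\sigma}{N^2}\sum_{i,l}(\tilde u_i^\top\tilde u_l)^2+\frac1{N^2}\sum_i|\tilde u_i|^4 .$$

The first term is $\sigma\|\varrho^{1/2}\|_F^2=\sigma$. The second is at most $p/N$, because $|\tilde u_i|^4\le u_i^\top\varrho^{-1}u_i$ and $\sum_iu_i^\top\varrho^{-1}u_i\le Np$. Cauchy–Schwarz finishes the proof. ∎

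### A.2 Proof of Theorem 1

We first show that, after conditioning on little information, every direction nearly orthogonal to all atoms satisfies the Gaussian integration by parts formula.

**Lemma 3.** *For $\delta,\zeta\in(0,1)$ and $\Omega,H\ge1$ there is $\sigma=\sigma(\delta,\zeta,\Omega,H)\in(0,1)$ with the following property. Under C1, there are a random element $Y$ with $\mathcal I(\mathbf X;Y)\le\delta p$ and a dictionary with at most $p/\sigma$ atoms such that*

$$E\left|E_Y\{(X_v-E_YX_v)e^{iX_u}\}-i\operatorname{Cov}_Y(X_v,X_u)\,E_Ye^{iX_u}\right|\le\zeta \tag{7}$$

*whenever $|u|\le\Omega$, $|v|=1$ and $|a^\top v|\le\sigma$ for every atom $a$.*

*Proof.* **Step 1: conditioning.** Choose an integer $K$ with $\{1+(2+\sqrt H)\Omega\}/\sqrt K\le\zeta/2$. In this proof put $t^2=K/\delta$.

Let $Y_r=\mathbf X+tG_r$ for $r\le K$, with independent noises. Let $\nu$ be independent and uniform on $\{0,\dots,K-1\}$. Set

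$$Y=(\nu,Y_1,\dots,Y_\nu),\qquad Y'=Y_{\nu+1}=\mathbf X+tG .$$

Then $G$ is independent of $(\mathbf X,Y)$, and (6) gives $\mathcal I(\mathbf X;Y)\le Kp/(2t^2)\le\delta p$.

Martingale increments are orthogonal, so $\|E_{Y,Y'}F-E_YF\|_2\le\|F\|_2/\sqrt K$ for any function $F$ of $\mathbf X$. Apply this to $X_v$, $X_u$ and $X_vX_u$, noting that $\|X_vX_u\|_2\le\sqrt H\,\Omega$. We obtain

$$\|E_{Y,Y'}X_v-E_YX_v\|_1+\|\operatorname{Cov}_{Y,Y'}(X_v,X_u)-\operatorname{Cov}_Y(X_v,X_u)\|_1\le\zeta/2. \tag{8}$$

**Step 2: Hermite coefficients.** Let $m=E_{Y,Y'}\mathbf X$ and $T_k=E_{\mathbf X,Y}\{m\otimes\mathrm{He}_k(G)\}$. For almost every fixed $(\mathbf X,Y)$, $m$ is a smooth, square-integrable function of $G$. By Bayes' formula its Jacobian is $\operatorname{Cov}_{Y,Y'}(\mathbf X)/t$, which is symmetric and integrable. Gaussian integration by parts gives

$$tT_1=E_{\mathbf X,Y}\operatorname{Cov}_{Y,Y'}(\mathbf X).$$

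Symmetry of the Jacobian also gives

$$E_{\mathbf X,Y}\{m_a(G_b-\partial_b)F(G)\}=E_{\mathbf X,Y}\{m_b(G_a-\partial_a)F(G)\}$$

for smooth compactly supported $F$. This extends to polynomials by a cutoff and dominated convergence. Taking for $F$ the entries of $\mathrm{He}_{k-1}$ shows that $T_k$ is symmetric in all its $k+1$ indices. Parseval's identity yields, for unit $v$,

$$E\|T_k(v,\cdot,\dots,\cdot)\|_F^2\le k!\,E(v^\top m)^2\le k!. \tag{9}$$

**Step 3: the identity.** The variable

$$\exp(iu^\top Y'+t^2|u|^2/2)=e^{iX_u}\sum_{k\ge0}\frac{(it)^k}{k!}\mathrm{He}_k(G)(u,\dots,u)$$

is a bounded function of $Y'$, and the series converges in $L^2$. Its product with $X_v-v^\top m$ has conditional mean zero given $Y$. Integrating first over $G$ gives

$$E_Y\{(X_v-v^\top m)e^{iX_u}\}-iE_Y\{\operatorname{Cov}_{Y,Y'}(X_v,X_u)e^{iX_u}\}=E_Y\Big\{e^{iX_u}\sum_{k\ge2}\frac{(it)^k}{k!}T_k(v,u,\dots,u)\Big\}.$$

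By (8), the left side of (7) is therefore at most $\zeta/2+\Delta(v)$, where

$$\Delta(v)=\sup_{|e|=1}\sum_{k\ge2}\frac{(t\Omega)^k}{k!}E|T_k(v,e,\dots,e)|.$$

**Step 4: the dictionary.** Let $A=\sum_{k\ge0}(t\Omega)^k/\sqrt{k!}$ and $\sigma=\zeta^2/(8A^2)$. Suppose that unit vectors $v_1,\dots,v_N$ satisfy $\Delta(v_i)>\zeta/2$ and $|v_i^\top v_l|\le\sigma$ for $i\ne l$. Choose unit vectors $e_i$ at which the sums defining $\Delta(v_i)$ exceed $\zeta/2$.

By (9) and symmetry, Lemma 2 applies to $T_k/\sqrt{k!}$ with $x_i=v_i\otimes e_i^{\otimes(k-2)}$ and $u_i=e_i$. Summing over $k\ge2$ gives $\zeta/2<A(\sigma+p/N)^{1/2}$, so $N<p/\sigma$.

Take a maximal such family as the dictionary. By maximality, every $v$ in the statement has $\Delta(v)\le\zeta/2$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $2\Omega$ in place of $\Omega$. The constants $\delta$ and $\zeta$ are chosen at the end and depend only on $(\epsilon,\Omega,H)$.

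By Lemma 1, all but $\epsilon p$ members of any independent system have $\mathcal I(Z_j;Y)\le\delta/\epsilon$. Fix such a factor $Z=b^\top\mathbf X$. With $\iota=3(H\delta/\epsilon)^{1/4}$, Lemma 1 gives, for every $\omega$,

$$\|E_YZ\|_2\le\iota,\qquad\|E_Ye^{i\omega Z}-Ee^{i\omega Z}\|_2\le\iota . \tag{10}$$

We may assume $g=g_\Omega(Z)\le1$, since otherwise the claim is trivial. Let $\omega$ attain the minimum in (2) and put $f=Ee^{i\omega Z}$. Then $|f|=e^{-g\omega^2/2}\ge e^{-\Omega^2/2}$.

Run matching pursuit (Mallat and Zhang; 1993), with orthogonal projection at each step. That is, let $r$ be the residual of $b$ after projection on the atoms chosen so far. While $|r|^2>\epsilon$ and some atom has $|a^\top r|>\sigma|r|$, add that atom. Each step multiplies $|r|^2$ by at most $1-\sigma^2$, so at most $\lceil\sigma^{-2}\log(1/\epsilon)\rceil$ atoms are used.

If the final residual has $|r|^2\le\epsilon$, we are done. Otherwise put $\rho=|r|$ and $v=r/\rho$. Then (7) applies to $v$, and $v^\top b=\rho$. It remains to prove that $\rho^2\le g+\epsilon$.

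For $0\le x\le\rho\omega$ define the random functions

$$\Phi(x)=E_Y\exp\{i\omega Z-ix(X_v-E_YX_v)\},\qquad \Psi(x)=\omega x\operatorname{Cov}_Y(X_v,Z)-\frac{x^2}2\operatorname{Var}_Y(X_v).$$

Applying (7) with $u=\omega b-xv$ gives

$$\Phi'(x)=\Psi'(x)\Phi(x)+\varepsilon(x),\qquad E|\varepsilon(x)|\le\zeta . \tag{11}$$

Let $\theta=\epsilon/8$, and let $\mathcal G$ be the event

$$|\Phi(0)-f|+\int_0^{\rho\omega}|\varepsilon(x)|\,dx\le\theta|f| .$$

By (10), (11) and Markov's inequality, $P(\mathcal G^c)\le(\iota+\Omega\zeta)e^{\Omega^2/2}/\theta$.

Let $x_1$ maximise $\Psi$ on $[0,\rho\omega]$. Since $\Psi$ is concave and $\Psi(0)=0$, it is nonnegative on $[0,x_1]$. Solving (11) gives

$$\Phi(0)=e^{-\Psi(x_1)}\Phi(x_1)-\int_0^{x_1}e^{-\Psi(x)}\varepsilon(x)\,dx .$$

As $|\Phi|\le1$, on $\mathcal G$ we get $(1-\theta)|f|\le e^{-\Psi(x_1)}$. Consequently, on $\mathcal G$,

$$\Psi(\rho\omega)\le\Psi(x_1)\le g\omega^2/2+2\theta .$$

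On $\mathcal G^c$ we use $\Psi(\rho\omega)\le\omega^2|\operatorname{Cov}_Y(X_v,Z)|$. By C1 this conditional covariance has $L^2$ norm at most $\sqrt H$. Hence

$$E\Psi(\rho\omega)\le g\omega^2/2+2\theta+\omega^2\sqrt{HP(\mathcal G^c)} .$$

On the other hand, $E\operatorname{Cov}_Y(X_v,Z)\ge\rho-\iota$ by (10), and $E\operatorname{Var}_Y(X_v)\le1$. Thus $E\Psi(\rho\omega)\ge\omega^2(\rho^2/2-\iota)$. Since $\omega\ge1$, the two bounds give

$$\rho^2\le g+\epsilon/2+2\iota+2\sqrt{HP(\mathcal G^c)} .$$

Choose $\delta$ and $\zeta$ so that the last two terms sum to at most $\epsilon/2$. Any integer $C\ge\max\{\sigma^{-1},\sigma^{-2}\log(1/\epsilon)\}$ then has the required property. ∎

### A.3 Proof of Theorem 2

Let $t,\Lambda,\tau,L,\kappa,\pi_0$ be as in Section 2.3. In this section $m$, $J$ and $Q=E(J\otimes J)$ denote the population versions of steps 1 and 2, with $\mathbf Y=\mathbf X+tG$. We regard $Q$ and $\widehat Q$ as operators on $\mathbb R^{p\times p}$.

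For a unit vector $v$, the variable $v^\top m(\mathbf Y)$ is an orthogonal projection of $X_v$, so its $L^2$ norm is at most one. The Hermite expansion shows that a polynomial $F$ of degree at most $d$ satisfies $E|\nabla F(G)|^2\le dEF(G)^2$. Applying this conditionally on $\mathbf X$, and likewise for the empirical law, gives

$$EJJ^\top\preceq I,\qquad\sum_lA_lA_l^\top\preceq I. \tag{12}$$

Call matrices $\xi_1,\dots,\xi_q$ a *Bessel family* if $\sum_j\langle\xi_j,A\rangle^2\le\|A\|_F^2$ for every $A$. This implies $\|\xi_j\|_F\le1$.

**Lemma 4.** *Take an independent system and admissible polynomials $h_j$, and put $w_j=E\{\mathbf Xh_j(Z_j)\}$. There is a Bessel family such that*

$$|w_j-\Lambda(Q^{1/2}\xi_j)b_j|\le\epsilon/2$$

*for all but at most $\epsilon p/2$ indices.*

*Proof.* Let $\tilde h_j(y)=Eh_j(y+it\eta)$ with $\eta$ standard normal. This is a real polynomial of degree at most $d$. With $G_j=b_j^\top G$, Taylor's formula gives

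$$\tilde h_j(b_j^\top\mathbf Y)=\sum_{k=0}^d\frac{t^k}{k!}h_j^{(k)}(Z_j)\mathrm{He}_k(G_j).$$

Integration over $G$ and the normal equations for $m$ yield

$$w_j=E\{\mathbf X\tilde h_j(b_j^\top\mathbf Y)\}=E\{m(\mathbf Y)\tilde h_j(b_j^\top\mathbf Y)\}.$$

Integrate each term with $k\ge1$ by parts in $G_j$. The result is

$$w_j=E\{m(\mathbf Y)h_j(Z_j)\}+\sqrt d\,E(J\psi_j)\,b_j,\qquad\psi_j=\sum_{k=1}^d\frac{t^k}{k!}h_j^{(k)}(Z_j)\mathrm{He}_{k-1}(G_j). \tag{13}$$

The first term has norm at most $\|E_{\mathbf Y}h_j(Z_j)\|_2$. By (6) and Lemma 1, all but $\epsilon p/2$ indices have $\mathcal I(Z_j;\mathbf Y)\le1/(\epsilon t^2)$. Since $Eh_j(Z_j)=0$, for these indices the first term has norm at most $3M(\epsilon t^2)^{-1/4}=\epsilon/2$.

The pairs $(Z_j,G_j)$ are independent, and $E\psi_j=tEh_j'(Z_j)=0$. Hence the $\psi_j$ are orthogonal in $L^2$. Also

$$E\psi_j^2\le M^2\sum_{k=1}^d\frac{t^{2k}}{k\cdot k!}\le2M^2t^{2d}=\Lambda^2/d .$$

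Put $\xi_j=\Lambda^{-1}\sqrt d\,E(\psi_jQ^{-1/2}J)$. The inverse is taken on the range of $Q$, which contains $J$ almost surely. Since $E\langle Q^{-1/2}J,A\rangle^2\le\|A\|_F^2$, Bessel's inequality shows that the $\xi_j$ form a Bessel family. The second term of (13) is $\Lambda(Q^{1/2}\xi_j)b_j$. ∎

**Lemma 5.** *Steps 2–4 return at most $2\tau^{-10}p$ atoms. Given the sample, the following holds with probability at least $1-\alpha/2$. For every Bessel family $(\xi_j)$ and orthonormal family $(b_j)$, all but at most $2\tau p$ of the vectors $(\widehat Q^{1/2}\xi_j)b_j$ lie within $15\tau$ of a span of at most $\tau^{-15}$ atoms.*

*Proof.* **Step 1: truncation.** Use coordinates in the eigenbasis of $\widehat Q$, and write

$$A(\xi)=\widehat Q^{1/2}\xi=\sum_l\xi^{(l)}A_l,\qquad A'(\xi)=\sum_l\xi^{(l)}A_l' .$$

By (12) and the construction,

$$\|A(\xi)\|\le|\xi|,\qquad\|A'(\xi)\|_F^2\le L|\xi|^2,\qquad\sum_lA_l'A_l'^\top\preceq I,\qquad\sum_lA_l'^\top A_l'\preceq LI. \tag{14}$$

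Since $\sum_l\|A_l\|_F^2\le p$, at most $p/L$ indices $l$ are deleted, and $I-\Pi$ has rank at most $p/L$. Let $\xi_j^+$ be the part of $\xi_j$ on the deleted indices. Both $\sum_j|\xi_j^+|^2$ and $\sum_j|(I-\Pi)b_j|^2$ are at most $p/L=\tau^3p$. For all but $2\tau p$ indices, therefore,

$$|A(\xi_j)b_j-A'(\xi_j)b_j|\le|\xi_j^+|+|(I-\Pi)b_j|\le2\tau . \tag{15}$$

**Step 2: covering.** A Gaussian series $\sum_l\eta_lA_l'$ of $p\times p$ matrices has expected norm at most $\sqrt{2v\log(2p)}$, where $v$ is the larger of $\|\sum_lA_l'A_l'^\top\|$ and $\|\sum_lA_l'^\top A_l'\|$ (Tropp; 2015, Theorem 4.1.1). By (14), $E\|W\|\le\tau/2$, so $P(\|W\|\le\tau)\ge1/2$.

By Jensen's inequality, translating a symmetric set by a vector $x$ multiplies its standard Gaussian measure by at least $e^{-|x|^2/2}$. Hence, for $|\xi|\le1$,

$$P(\|W-A'(\xi)\|\le\tau)\ge\tfrac12e^{-1/(2\kappa^2)}=\pi_0 .$$

Take a maximal subset of $\{A'(\xi):|\xi|\le1\}$ whose pairwise operator distances exceed $2\tau$. The corresponding events are disjoint, so it has at most $1/\pi_0$ elements. With probability at least $1-\alpha/2$, each is within $\tau$ of some draw. Every $A'(\xi)$ with $|\xi|\le1$ is then within $3\tau$ of a draw $W$.

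For that draw, Weyl's inequality shows that the singular values of $W^\circ$ are at most those of $A'(\xi)$. Thus

$$\|W^\circ\|_F^2\le L,\qquad\|W^\circ-A'(\xi)\|\le6\tau . \tag{16}$$

**Step 3: sparsity.** A draw satisfying (16) is never abandoned. Indeed, each selected $v$ is orthogonal to $V$ and satisfies $v^\top W^\circ u>7\tau$ for some unit $u$. Then $v^\top A'(\xi)u>\tau$, and Cauchy–Schwarz gives $\sum_l(v^\top A_l'u)^2>\tau^2$.

When an atom $a$ is added to $V$, the new unit direction $e\propto(I-P_V)a$ has $|e^\top v|>\tau^5/2$. So $\|(I-P_V)W^\circ\|_F^2$ decreases by at least $(7\tau^6/2)^2$. Any retained draw therefore uses at most $4L/(49\tau^{12})\le\tau^{-15}$ atoms.

For a draw satisfying (16), the loop ends with $\|(I-P_V)W^\circ\|\le7\tau$. Adding the errors in (15) and (16) gives the distance $15\tau$.

**Step 4: size.** The atoms $v_1,\dots,v_N$ satisfy $|v_i^\top v_k|\le\tau^5/2$ for $i\ne k$. Each has a unit vector $u_i$ with $\sum_l(v_i^\top A_l'u_i)^2>\tau^2$. Define

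$$T(x\otimes x',u,u')=L^{-1}\sum_l(x^\top A_l'u)(x'^\top A_l'u').$$

By (14), for unit $u$,

$$\|T(\cdot,u,\cdot)\|_F^2=L^{-2}\Big\|\sum_l(A_l'u)\otimes A_l'\Big\|_F^2\le L^{-1}\sum_l|A_l'u|^2\le1,$$

and likewise in the last index. Lemma 2 with $x_i=v_i\otimes v_i$ gives $\tau^5\le(\tau^{10}/4+p/N)^{1/2}$. Hence $N\le2\tau^{-10}p$. ∎

**Lemma 6.** *Let $\widehat\Sigma$ be the sample covariance matrix. There is $c_1=c_1(d)$ such that, under C2 and for $n\ge(tR/\tau)^{c_1}/\alpha$, with probability at least $1-\alpha/2$,*

$$\|\widehat\Sigma^{-1/2}-I\|\le\tau,\qquad\|\widehat Q-Q\|\le\tau^2 .$$

*Here $\widehat Q$ is computed after whitening by $\widehat\Sigma^{-1/2}$.*

*Proof.* Call a quantity moderate if it is bounded by a power of $tR$ whose exponent depends only on $d$. Note that $p\le R^2$.

There are at most $(p+1)^{2d}$ monomials of degree at most $2d$, and each has variance at most $R^{4d}$ at $\mathbf X$. By Chebyshev's inequality, with probability at least $1-\alpha/2$, all their sample means have error at most a moderate multiple of $(n\alpha)^{-1/2}$. For large $c_1$, a bound of the same form follows for $\widehat\Sigma^{-1/2}-I$, and then for the moments of the centred and whitened sample.

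Let $f(y)$ be the vector of monomials of degree at most $d$, and let $\Gamma=Ef(\mathbf Y)f(\mathbf Y)^\top$. Then

$$m=E\{\mathbf Xf(\mathbf Y)^\top\}\,\Gamma^{-1}f .$$

The entries of $\Gamma$, $E\{\mathbf Xf(\mathbf Y)^\top\}$ and $E\{\nabla f(\mathbf Y)\otimes\nabla f(\mathbf Y)\}$ are linear in the moments above, with moderate coefficients. The operator $Q$ is obtained by a bounded number of products from the last two arrays and $\Gamma^{-1}$.

It remains to bound $\Gamma^{-1}$. For $|x|\le2R$, the coefficients of a polynomial $F$ of degree at most $d$ are linear combinations, with moderate weights, of the orthonormal Hermite coefficients of $F(x+t\,\cdot)$. Their Euclidean norm is thus at most a moderate multiple of $\|F(x+tG)\|_2$. Since $P(|\mathbf X|\le2R)\ge1/2$, it follows that $\|\Gamma^{-1}\|$ is moderate.

The identity $\widehat\Gamma^{-1}-\Gamma^{-1}=\widehat\Gamma^{-1}(\Gamma-\widehat\Gamma)\Gamma^{-1}$ now bounds $\|\widehat Q-Q\|$ by a moderate multiple of $(n\alpha)^{-1/2}$. Taking $c_1$ large proves the lemma. ∎

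*Proof of Theorem 2.* Two whitenings of a sample differ by a rotation. The algorithm is equivariant under rotations, up to choices of eigenvectors and atoms on which Lemma 5 does not depend. We may therefore assume that the data are given in the coordinates of Section 2.1 and whitened by $\widehat\Sigma^{-1/2}$. An atom $a$ then represents the linear form with coefficient vector $\widehat\Sigma^{-1/2}a$.

Work on the events of Lemmas 5 and 6. Their intersection has probability at least $1-\alpha$ and does not depend on the system. On it, $\|\widehat Q^{1/2}-Q^{1/2}\|\le\|\widehat Q-Q\|^{1/2}\le\tau$.

Given a system, choose $h_j$ attaining (3), and take $\xi_j$ from Lemma 4. Discard the at most $\epsilon p/2+2\tau p\le\epsilon p$ indices excluded in Lemmas 4 and 5.

For each remaining $j$, let $y_j$ be the projection of $(\widehat Q^{1/2}\xi_j)b_j$ on the span supplied by Lemma 5. Then $|y_j|\le1$, and

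$$|w_j-\Lambda\widehat\Sigma^{-1/2}y_j|\le\epsilon/2+\Lambda(\tau+15\tau+\tau)\le\epsilon .$$

So $w_j$ is within $\epsilon$ of a space $V_j$ spanned by at most $\tau^{-15}$ of the returned forms.

We have $|w_j|\le\|h_j(Z_j)\|_2\le1$ and $b_j^\top w_j=\gamma_j$. Therefore

$$|P_{V_j}b_j|\ge b_j^\top P_{V_j}w_j\ge\gamma_j-\epsilon,$$

which gives (i). Under C3, $w_j=\gamma_jb_j$, which gives (ii).

Finally, $t$ and $\tau^{-1}$ are bounded by powers of $2M/\epsilon$ with exponents depending only on $d$. This gives the stated sample size, sparsity and dictionary size. Steps 1 and 2 cost $n(2p)^{O_d(1)}$ operations. Each draw costs a polynomial in $p$ and $\tau^{-1}$, and there are $(2p)^{O(\tau^{-5})}\log(2/\alpha)$ draws. Since $n\ge1/\alpha$, the running time follows. ∎

### A.4 Proof of Theorem 3

(i) Given $\Theta$, the vector $\mathbf Z$ is a permutation of $\mathbf S$. So it has the law of $\mathbf S$ and is independent of $\Theta$. Since $X_{a,\pi_a(j)}=\sqrt\ell\,\mathbf 1\{\Theta=a\}Z_j$, condition C3 follows.

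The law of every nonzero linear form in $\mathbf X$ has a nonzero absolutely continuous part. The joint law of $q+1$ independent forms would therefore have one too. This is impossible, because $\mathbf X$ is supported on finitely many $q$-dimensional subspaces.

Take a $1/4$-net of the unit sphere in each span of at most $s$ atoms. There are at most $(9N)^s$ points in total. If $\operatorname{err}_s(b_j)\le3/4$, some net point $v$ has $v^\top b_j\ge1/4$.

Call a coordinate of $v$ large if its modulus is at least $1/(8\sqrt\ell)$. There are at most $64\ell$ large coordinates, and the others contribute at most $1/8$ to $v^\top b_j$. By Cauchy–Schwarz, the support of $b_j$ must contain at least $\ell/64$ large coordinates.

For independent uniform permutations and fixed $v$, this count is a sum of independent Bernoulli variables with mean at most $64\ell/q$. Chernoff's inequality bounds the probability by $(64^2e/q)^{\ell/64}$. Averaging the hypothesis over permutations and rows gives

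$$\tfrac12\le(9N)^s(2^{14}/q)^{\ell/64},$$

which is the claim.

(ii) and (iii). Let $o$ be uniform on the unit sphere of a $k$-dimensional subspace. Let $y$ be the maximum of $|P_Vo|$ over spans $V$ of at most $s$ atoms. Using $1/2$-nets, $y$ is at most twice the maximum of $v^\top o$ over at most $(5N)^s$ unit vectors $v$. Each satisfies $Ee^{\lambda v^\top o}\le e^{\lambda^2/(2k)}$, so

$$Ey\le3\sqrt{s\log(5N)/k}.$$

In Design II, take $O$ Haar distributed, and let $o$ be its $j$-th row placed in the Gaussian block. Then $|P_Vb_j|\le\sqrt{1-g}+y$, so $\operatorname{err}_s(b_j)\ge g-3y$, with $k=q$.

In Design III, take $b_j=o$ uniform in block $j$. Then $\operatorname{err}_s(b_j)\ge1-y$, with $k=\ell$. In both cases, averaging over $j$ and over the random system proves the claim.

(iv) Conditioning on the $U_i$ gives

$$\operatorname{Cov}(X_a^2,X_b^2)=2E\Big(\sum_ia_ib_iU_i\Big)^2+\sum_{i,l}a_i^2b_l^2\operatorname{Cov}(U_i,U_l)$$

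for vectors $a,b\in\mathbb R^p$. Every term is nonnegative, and $\operatorname{Cov}(U_i,U_l)>0$ exactly when $i=l$ or the two vertices are adjacent. The rows of an independent system thus have pairwise disjoint, nonadjacent supports. Choosing one vertex from each support gives an independent set of the same size.

Conversely, the coordinates indexed by an independent set depend on disjoint collections of independent variables, so they form an independent system. They are NIG, and C3 follows from the sign symmetry of the $G_i$. ∎
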